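# A SHORT PROOF OF GLOBAL CONVERGENCE FOR MEMORYLESS QUASI-NEWTON METHODS BASED ON THE SPECTRAL-SCALING BROYDEN FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama, Narushima and Yabe proved that their safeguarded memoryless quasi-Newton method satisfies $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ without convexity. Their theorem assumes a bounded level set, a Lipschitz continuous gradient, the Wolfe conditions and bounds on the two parameters of the method. Its proof follows the scheme of Gilbert and Nocedal, which counts long steps in blocks of iterations and estimates products of coefficients. We give a short, self-contained proof of the full theorem, in which that scheme is replaced by a one-step inequality for a potential function. The new proof also allows any finite upper bound on the Broyden parameter in place of a bound below 2.

*2020 Mathematics Subject Classification.* Primary: 90C30, 90C53; Secondary: 65K05.

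*Key words and phrases.* Unconstrained optimization, memoryless quasi-Newton method, Broyden family, global convergence, potential function.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$, and consider the problem

$$\min f(x).$$

A line search method for this problem generates the points

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1}$$

where $\alpha_k>0$ is a step size and $d_k$ is a search direction. We write

$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k=\alpha_kd_k,\qquad y_k=g_{k+1}-g_k,$$

and $\|\cdot\|$ is the Euclidean norm. A quasi-Newton method takes $d_k=-H_kg_k$ and obtains $H_k$ by updating $H_{k-1}$. In the memoryless methods of Shanno [10], the update is applied to the identity matrix, so that $d_k$ is a combination of $g_k$, $d_{k-1}$ and $y_{k-1}$.

Nakayama, Narushima and Yabe [8] applied this idea to the spectral-scaling Broyden family of Chen and Cheng [3], which rests on the secant condition of Cheng and Li [4]. They showed that, for suitable parameters, the directions satisfy the sufficient descent condition

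$$g_k^Td_k\le -c\|g_k\|^2\quad\text{for all }k \tag{2}$$

with a constant $c>0$. Their main theorem [8, Theorem 3.6] concerns general objective functions and a safeguarded form of the method. Under a bounded level set, a Lipschitz continuous gradient, the Wolfe conditions and bounds on the parameters, it gives

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3}$$

This theorem is our subject. We do not revisit the result of [8] for uniformly convex functions, which follows from a direct estimate.

The proof in [8] uses the scheme that Gilbert and Nocedal [6] devised for conjugate gradient (CG) methods. It assumes that (3) fails and verifies their Property $(\ast)$. It then proves that the changes of the normalized directions are square summable. Next it shows that some blocks of iterations contain a majority of long steps. For the final contradiction it refers to Dai and Liao [5].

The shortest version of this scheme known to us is that of Hager and Zhang [7, Lemma 3.1 and Theorem 3.2], written for their CG method. After proving square summability, they bound the total step length in each block. They then unroll the recurrence for $\|d_k\|^2$ and estimate the resulting products block by block with the arithmetic–geometric mean inequality. Property $(\ast)$ is still the tool used in recent work (see [1], for example). Sakai and Iiduka [9] avoid it by working with a regularized vector in place of $y_{k-1}$, but this changes the method.

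In this paper, we prove the theorem by comparing two consecutive iterations. There are two simplifications.

- If (3) fails, then $\|d_k\|\to\infty$. For a suitable constant $C$, the potential
$$V_k=\log\|d_k\|-C\,\frac{d_k^Tx_k}{\|d_k\|}$$
then tends to $+\infty$, and yet it eventually decreases at every iteration. This argument needs no square summability, no blocks and no products.
- Condition (2) follows from one identity, with no separate treatment of the convex and preconvex classes of the Broyden family.

Several ingredients are taken from earlier work. Gilbert and Nocedal [6] observed that a nonnegative coefficient of $d_{k-1}$ makes long directions turn slowly, and that nearly parallel steps in a bounded set cannot all be long. A bound on that coefficient which is linear in $\|s_{k-1}\|$ appears in [7] and [8]. Logarithmic potentials are familiar from the analysis of the BFGS method by Byrd and Nocedal [2]. Our contribution is the potential $V_k$ and the resulting proof, which we have not found in the literature. No result from these references is used in the proofs below.

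Section 2 describes the method and proves (2). Section 3 proves the global convergence, and Section 4 contains some remarks on the scope of the argument.

## 2. Memoryless quasi-Newton method based on the Broyden family

The method of [8] has a Broyden parameter $\theta_{k-1}$ and a scaling parameter $\hat\gamma_{k-1}$. The value $\theta_{k-1}=1$ corresponds to the BFGS formula. The search directions are $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-g_k+\beta_kd_{k-1}+\zeta_ky_{k-1}, \tag{4}$$

$$\beta_k=\max\left\{\theta_{k-1}\frac{y_{k-1}^Tg_k}{d_{k-1}^Ty_{k-1}}-\left(\hat\gamma_{k-1}+\theta_{k-1}\frac{y_{k-1}^Ty_{k-1}}{s_{k-1}^Ty_{k-1}}\right)\frac{s_{k-1}^Tg_k}{d_{k-1}^Ty_{k-1}},\ 0\right\}, \tag{5}$$

$$\zeta_k=\operatorname{sgn}(\beta_k)\bigl(\theta_{k-1}t_k+(1-\theta_{k-1})q_k\bigr), \tag{6}$$

where $\operatorname{sgn}(0)=0$ and

$$t_k=\frac{d_{k-1}^Tg_k}{d_{k-1}^Ty_{k-1}},\qquad q_k=\frac{y_{k-1}^Tg_k}{\|y_{k-1}\|^2}.$$

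Since $s_{k-1}=\alpha_{k-1}d_{k-1}$, we can write (5) as

$$\beta_k=\max\left\{\theta_{k-1}\frac{y_{k-1}^T(g_k-t_ky_{k-1})}{d_{k-1}^Ty_{k-1}}-\hat\gamma_{k-1}\alpha_{k-1}t_k,\ 0\right\}. \tag{7}$$

We require of the parameters that

$$\theta_{\min}\le\theta_{k-1}\le\theta_{\max}\qquad\text{and}\qquad \hat\gamma_{k-1}\ge\theta_{\min}\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}, \tag{8}$$

with constants $0<\theta_{\min}\le1\le\theta_{\max}<\infty$. Conditions (17)–(18) of [8] imply (8), because $\theta_{\min}\le\min\{1,\theta_{k-1}\}$. They also require $\theta_{\max}<2$, which we do not need.

**Proposition 2.1.** *If $d_{k-1}^Ty_{k-1}>0$ and (8) hold, then the direction (4)–(6) satisfies $g_k^Td_k\le-c\|g_k\|^2$ with $c=\theta_{\min}/2$.*

*Proof.* If $\beta_k=0$, then $d_k=-g_k$ and the claim is clear. Let $\beta_k>0$, and omit the subscripts of $s_{k-1}$, $y_{k-1}$, $\theta_{k-1}$, $\hat\gamma_{k-1}$, $t_k$ and $q_k$. By (7) and (6),

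$$\beta_k\,g_k^Td_{k-1}=\theta t(q-t)\|y\|^2-\hat\gamma t^2s^Ty,\qquad \zeta_k\,g_k^Ty=\bigl(q^2-\theta q(q-t)\bigr)\|y\|^2.$$

Adding these gives the identity

$$g_k^Td_k=-\|g_k\|^2+q^2\|y\|^2-\theta(q-t)^2\|y\|^2-\hat\gamma t^2s^Ty.$$

From (8), $(q-t)^2+t^2\ge q^2/2$ and $|q|\,\|y\|\le\|g_k\|$, we obtain

$$g_k^Td_k\le-\|g_k\|^2+(1-c)\,q^2\|y\|^2\le-c\|g_k\|^2. \qquad\square$$

## 3. Global convergence

Our hypotheses on the objective function are those of [8].

**Assumption 1.**

(i) The level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.

(ii) The gradient $g$ is Lipschitz continuous, with constant $L$, on an open convex neighborhood of $\mathcal L$.

The set $\mathcal L$ is compact, so $f$ is bounded below on $\mathcal L$ and $\|g\|\le\Gamma$ on $\mathcal L$ for some constant $\Gamma$. As usual, we consider only runs in which $g_k\ne0$ for all $k$. The step sizes satisfy the Wolfe conditions

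$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{9}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{10}$$

with $0<\delta<\sigma<1$. Whenever $g_k^Td_k<0$, condition (10) gives

$$d_k^Ty_k\ge-(1-\sigma)g_k^Td_k>0. \tag{11}$$

By induction from $d_0=-g_0$ and Proposition 2.1, the directions are therefore well defined, and (2) and (11) hold for all $k$. By (9), all iterates lie in $\mathcal L$, so $\|g_k\|\le\Gamma$ and $\|y_k\|\le2\Gamma$. Since $t_k=1+g_{k-1}^Td_{k-1}/d_{k-1}^Ty_{k-1}$, inequality (11) also yields

$$|t_k|\le\tau:=\frac1{1-\sigma}. \tag{12}$$

The last hypothesis limits the size of the scaling parameter in (5).

**Property 1.** The method has Property 1 if, whenever $\inf_k\|g_k\|>0$, there is a constant $\bar c>0$ such that

$$\hat\gamma_{k-1}\le\bar c\max\{\|d_{k-1}\|,\|s_{k-1}\|\}\quad\text{for all }k\ge1.$$

We use the maximum so that both forms of this property are covered: a bound by $\bar c\|s_{k-1}\|$, and the bound by $\bar c\|d_{k-1}\|$ that is verified in [8, Corollary 3.7].

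The following lemma replaces the scheme of Gilbert and Nocedal. It does not involve the objective function.

**Lemma 3.1.** *Let $\{x_k\}$ be a bounded sequence of the form (1) with $\alpha_k>0$, and let $\beta_k$ be real numbers such that $\{d_k-\beta_kd_{k-1}\}$ is bounded. Suppose that there are constants $\eta<1$ and $C\ge0$ such that*

$$0\le\beta_k\le\eta+C\|s_{k-1}\|\quad\text{for all large }k. \tag{13}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof.* Suppose that $\|d_k\|\to\infty$. For large $k$, put

$$u_k=\frac{d_k}{\|d_k\|},\qquad \rho_k=\beta_k\frac{\|d_{k-1}\|}{\|d_k\|}\ge0,\qquad V_k=\log\|d_k\|-Cu_k^Tx_k.$$

Since $\{x_k\}$ is bounded, $V_k\to+\infty$. We have

$$u_k-\rho_ku_{k-1}=\frac{d_k-\beta_kd_{k-1}}{\|d_k\|}\to0.$$

As $u_k$ and $u_{k-1}$ are unit vectors and $\rho_k\ge0$, it follows that $\rho_k\to1$, and hence $u_k-u_{k-1}\to0$. In particular, $\beta_k>0$ for large $k$. The two terms of $V_k$ therefore change by

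$$\log\|d_k\|-\log\|d_{k-1}\|=\log\beta_k-\log\rho_k\le\beta_k-1+o(1),$$

$$u_k^Tx_k-u_{k-1}^Tx_{k-1}=u_{k-1}^Ts_{k-1}+(u_k-u_{k-1})^Tx_k=\|s_{k-1}\|+o(1).$$

By (13), we get $V_k-V_{k-1}\le\eta-1+o(1)$. Thus $V_k$ is eventually decreasing, which contradicts $V_k\to+\infty$. $\square$

We can now prove the theorem of Nakayama, Narushima and Yabe.

**Theorem 3.2.** *Let Assumption 1 hold, and let $\{x_k\}$ be generated by (1) and (4)–(6), with parameters satisfying (8) and step sizes satisfying (9)–(10). If the method has Property 1, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose not. Then $\varepsilon:=\inf_k\|g_k\|>0$. The sequence $f(x_k)$ is decreasing and bounded below, so (2) and (9) give

$$\delta c\varepsilon^2\alpha_k\le f(x_k)-f(x_{k+1})\to0.$$

Hence $\alpha_k\to0$. By (2), (11) and Assumption 1 (ii),

$$\kappa:=(1-\sigma)c\varepsilon^2\le d_k^Ty_k\le L\alpha_k\|d_k\|^2, \tag{14}$$

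and so $\|d_k\|\to\infty$.

It remains to check the hypotheses of Lemma 3.1. The iterates are bounded, since they lie in $\mathcal L$. From (4), (6), (12) and $|q_k|\,\|y_{k-1}\|\le\|g_k\|$, we have

$$\|d_k-\beta_kd_{k-1}\|\le\|g_k\|+\|\zeta_ky_{k-1}\|\le(1+2\tau\theta_{\max}+\theta_{\max})\Gamma.$$

For large $k$ we have $\alpha_{k-1}\le1$, so Property 1 gives $\hat\gamma_{k-1}\alpha_{k-1}\le\bar c\|s_{k-1}\|$. Then (7), (12) and (14) yield

$$0\le\beta_k\le K\|y_{k-1}\|+\tau\bar c\|s_{k-1}\|,\qquad K:=\frac{\theta_{\max}(1+2\tau)\Gamma}{\kappa}. \tag{15}$$

Thus (13) holds with $\eta=0$ and $C=KL+\tau\bar c$. Lemma 3.1 now contradicts $\|d_k\|\to\infty$. $\square$

The concrete parameter choices of [8] can be treated together.

**Corollary 3.3.** *Let Assumption 1 hold, and let $\{x_k\}$ be generated by (1) and (4)–(6) with (8)–(10). If $\hat\gamma_{k-1}\le M\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$ for some constant $M$ and all $k\ge1$, then (3) holds.*

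*Proof.* If $\varepsilon=\inf_k\|g_k\|>0$, then (2) and (11) give $s_{k-1}^Ty_{k-1}\ge\kappa\alpha_{k-1}$, with $\kappa$ as in (14). Also $\|y_{k-1}\|^2\le2\Gamma L\alpha_{k-1}\|d_{k-1}\|$. Hence Property 1 holds with $\bar c=2M\Gamma L/\kappa$, and Theorem 3.2 applies. $\square$

In each of the three cases of [8, Corollary 3.7], both $\theta_{k-1}$ and $\hat\gamma_{k-1}s_{k-1}^Ty_{k-1}/\|y_{k-1}\|^2$ stay between two positive constants, so Corollary 3.3 covers them. It also covers $\theta_{k-1}=2$ with $\hat\gamma_{k-1}=2\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$. This is Method 9 in the experiments of [8], whose global convergence was not established there.

## 4. Concluding remarks

We have derived the main theorem of [8] from one identity for $g_k^Td_k$ and one inequality for $V_k-V_{k-1}$. The proof used Lemma 3.1 only with $\eta=0$. Allowing $\eta>0$ has two further consequences.

First, Theorem 3.2 remains true without Assumption 1 (ii), as long as $f$ is continuously differentiable and the other hypotheses are kept. Indeed, $g$ is bounded and uniformly continuous on the compact set $\mathcal L$. So for every $\omega>0$ there is a constant $L_\omega$ with $\|y_k\|\le\omega+L_\omega\|s_k\|$ for all $k$. In place of (14), we obtain

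$$\kappa\le\omega\|d_k\|+L_\omega\alpha_k\|d_k\|^2.$$

If $\|d_k\|\le D$ along a subsequence, then $\alpha_k\to0$ gives $\kappa\le\omega D$ for every $\omega>0$, which is impossible. Hence $\|d_k\|\to\infty$ as before. Taking $\omega=1/(2K)$ in (15) gives (13) with $\eta=1/2$, and the proof ends in the same way.

Second, the lemma applies to CG methods $d_k=-g_k+\beta_kd_{k-1}$ with $\beta_k\ge0$ and Property $(\ast)$. When the gradient norms are bounded and bounded away from zero, that property provides constants $b>1$ and $\xi>0$ such that $\beta_k\le b$ for all $k$, and $\beta_k\le1/(2b)$ whenever $\|s_{k-1}\|\le\xi$. These bounds imply (13) with $\eta=1/2$ and $C=b/\xi$. Therefore, under Assumption 1, (2) and (9)–(10), the first paragraph of the proof of Theorem 3.2 and Lemma 3.1 also prove the convergence theorem of Gilbert and Nocedal [6].
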